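# Learning from Label Proportions with Instance-wise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from Label Proportions (LLP) trains an instance classifier from bags annotated only with their class counts. Per-instance methods turn the bags into an ordinary training set, using current predictions for the other members of each bag. The resulting examples are dependent, and the predictions come from the same data. For bags of i.i.d. instances, we remove both difficulties for arbitrary learning algorithms. Suppose that the instances are shuffled and that finitely valued predictions are cross-fitted for a fixed number of rounds. Then any guarantee for independent examples with class-conditional noise applies to all instances of all bags, provided that its failure probability is a small enough inverse polynomial.

We next ask whether this loses information. We fix the bag size and the number of classes, and consider Bayesian models with a known class prior whose supervised learning curves have a deterministic, continuous limit. The per-instance iteration approaches the least fixed point of a map defined by these curves, and asymptotically no LLP method has lower cross-entropy risk than the best fixed point. When the fixed point is unique, a per-instance method with computationally unrestricted learners approximates the exact Bayes predictor. We verify the hypotheses for Gaussian linear classifiers when the number of bags per dimension is small enough or large enough.

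## 1 Introduction

Weakly supervised learning often proceeds by reduction: incomplete annotations are converted into targets for an ordinary supervised learner. In label noise learning and partial label learning (PLL), the converted examples are independent, so the guarantees of that learner remain available.

Learning from Label Proportions (LLP) is different, because one annotation is shared by a bag of $K$ instances. Kobayashi, Mukuta and Harada [1] divided LLP methods into per-instance and per-bag methods and proposed one of each kind. Both evaluate a candidate label of an instance by the probability that the rest of the bag accounts for the remaining labels. Their error bounds treat the class probabilities in this computation as fixed, while their algorithms re-estimate them from the training bags. They left the integration of the two methods for future work.

This raises two questions. May one really treat the instances as independent examples and the estimated probabilities as fixed? If so, does a learner that never sees which instances share a bag lose anything?

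Our contributions, all for bags of i.i.d. instances, are as follows.

- We give a shuffled, cross-fitted version of the iteration in [1], with finitely valued predictions and a fixed number of rounds. We prove that $n$ bags then act as $nK$ independent noisy examples, at a polynomial cost in failure probability (Theorem 3.1). The data distribution and the learners are arbitrary.
- We prove a concavity property of the entropy of label counts, for all bag sizes and numbers of classes (Theorem 4.1). It yields an asymptotic lower bound for all LLP methods in Bayesian models with a known class prior and a continuous limiting supervised learning curve (Theorem 4.2).
- For these models, we show that a per-instance method with unrestricted running time matches the lower bound when a fixed point is unique (Theorem 5.1). We apply this to Gaussian linear classifiers (Theorem 6.1).

## 2 Formulations and Related Studies

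In this section, we fix the notation for multiclass classification, LLP and PLL, and review earlier work along the way.

### 2.1 Standard Multiclass Classification

Let $\mathcal X$ be the input space, $\mathcal Y=\{1,\dots,C\}$, and $\Delta$ the simplex of laws on $\mathcal Y$. Examples $(x,y)$ have law $P$. All spaces are standard Borel, all maps are measurable, and $\mathrm{Ent}$ denotes entropy in nats.

Section 3 allows any $P$. Sections 4–6 concern a *model*: a parameter $\theta$ is drawn from a prior $\Pi$, the input law $\mu$ does not depend on $\theta$, and $y\sim\eta_\theta(x)\in\Delta$. We assume that the class prior is known, that is, $\int\eta_\theta\,d\mu=\bar p$ for every $\theta$. The family $\{\eta_\theta\}$ is otherwise arbitrary.

Let $\mathcal P$ be the set of laws on $\Delta$ with mean $\bar p$. It is compact under the $\ell_1$-Wasserstein distance $W$. Given data $D$, the Bayes predictor is $p_D(x)=\mathbb E[\eta_\theta(x)\mid D]$. Its *predictive law* $\alpha_D\in\mathcal P$ is the law of $p_D(x)$ for $x\sim\mu$. We write
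$$R(\nu)=\int\mathrm{Ent}(p)\,d\nu(p),\qquad R(D)=\mathbb E\,R(\alpha_D).$$
Thus $R(D)$ is the smallest cross-entropy risk attainable from $D$.

### 2.2 LLP

A bag consists of $K\ge2$ i.i.d. examples. The learner sees the inputs $X$ and the label multiset $S=\{|y_1,\dots,y_K|\}$, which we identify with its vector of counts. There are $n$ independent bags and $N=nK$ instances. The other members of an instance's bag are its *companions*. The methods of [1] rest on the identity
$$P(S\mid X)=\sum_y P(y\mid x_k)\,P(S\setminus y\mid X\setminus x_k).\tag{1}$$

Zhang et al. [2] reduced LLP to label noise in a model where instances are independent given an underlying bag proportion. For i.i.d. bags, a series of studies obtained worst-case optimal orders of sample complexity [3–6]. Chen et al. [7] recently treated more general hidden correspondences, controlling the dependence among pseudo-labels by a uniform Hanson–Wright inequality.

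These results analyze particular estimators and are sharp up to constants or logarithms. Ours cover arbitrary learners and repeated use of the same bags, and under the stated hypotheses they identify the exact limiting risk of a given model. In exchange, they require $n$ to be large in terms of $K$ and $C$.

### 2.3 PLL

It was observed in [1] that $S$ can be regarded as a list of candidate labels for each instance. We need a version of PLL in which every instance has companions of its own.

Let $\rho$ be a joint law of a label and a prediction. To generate a **$\rho$-example**, draw $(x,y)\sim P$ and, independently, $K-1$ pairs $(y_k,a_k)\sim\rho$. Reveal $x$ and the annotation
$$\big(\{|y,y_2,\dots,y_K|\},\ \{|a_2,\dots,a_K|\}\big).$$
The annotation depends on $x$ only through $y$, so this is class-conditional noise.

For $\nu\in\mathcal P$, let $\mathrm{cal}(\nu)$ be the law of $(y,p)$ with $p\sim\nu$ and $y\sim p$. A **$\nu$-example** is a $\mathrm{cal}(\nu)$-example. Its likelihood is (1) with fixed, calibrated probabilities for the companions.

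## 3 Per-Instance Method

In this section, we describe the learning method and show that its training examples can be treated as independent.

### 3.1 Learning Method

Fix a finite set $A$ of predictions, such as $\mathcal Y$ or a grid in $\Delta$. Let $\mathcal A_1,\dots,\mathcal A_T$ be any algorithms that return functions $\mathcal X\to A$. Let $L\ge2$ divide $n$, discarding a few bags if necessary.

> **Algorithm 1**
>
> 1. Split the bags into $L$ equal folds. Number the instances of fold $l$ by an index set $I_l$ in uniformly random order. Let $m_i^0$ be the label multiset $S_i$ of the bag containing $i$.
> 2. For $t=1,\dots,T$:
>    - For each $l$, train $f_l^t=\mathcal A_t\big((x_i,m_i^{t-1})_{i\notin I_l}\big)$.
>    - For each $l$ and $i\in I_l$, let $m_i^t$ consist of $S_i$ and the multiset of $(f_l^1(x_j),\dots,f_l^t(x_j))$ over the companions $j$ of $i$.
> 3. Output $f_1^T$.

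We call this a *per-instance method*, since the learners are never told which instances share a bag. Leaving out a fold is the usual cross-fitting device [8]. It does not by itself give independence: $f_l^2$ depends on fold $l$ through the annotations of the other folds.

### 3.2 Instance-wise Independence & Error Bound

The *transcript* $\mathcal D$ consists of $(x_i,y_i,m_i^T)_{i\le N}$ and any random seeds of the learners. It determines all the predictors.

Let $\hat\rho_l$ be the empirical law of $(y,f_l^1(x),\dots,f_l^T(x))$ on fold $l$, and let $\rho_l^*$ be the law of the same vector on a fresh example. For a fixed $\rho=(\rho_1,\dots,\rho_L)$, let $Q_\rho$ be the law of the transcript when all $N$ examples are independent and those in $I_l$ are $\rho_l$-examples.

**Theorem 3.1.** *There is $c_0=c_0(C,|A|,L,T)$ such that the following holds with $c=K^{c_0}$, for every $P$, all learners and every $\delta\in(0,1)$. For any events $\mathcal B_\rho$ indexed by the possible values of $\hat\rho$,*
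$$\Pr(\mathcal D\in\mathcal B_{\hat\rho})\le\delta+(N/\delta)^c\max_\rho Q_\rho(\mathcal B_\rho).$$
*Moreover, with probability at least $1-\delta$,*
$$\max_l\|\hat\rho_l-\rho_l^*\|_1\le\zeta:=\sqrt{c\log(N/\delta)/N}.$$

Appendix A.1 contains the proof. In a typical learning bound, the theorem only replaces $\log(1/\delta)$ by a multiple of $\log(N/\delta)$. It requires no stability, convexity or capacity bound.

**Corollary 3.2.** *Let $A=\mathcal Y$ and let $\varphi$ be nondecreasing. Suppose that each $\mathcal A_t$ has the following guarantee for every $\varepsilon$. On independent $\rho_l$-examples whose latest companion predictions have error at most $\varepsilon$ (taken as $1$ when $t=1$), its output has error at most $\varphi(\varepsilon)$, except with probability $\delta(\delta/N)^c/(TL)$. Then, with probability at least $1-3\delta$, every $f_l^t$ has error at most $\varepsilon_t$, where*
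$$\varepsilon_0=1,\qquad\varepsilon_t=\varphi(\varepsilon_{t-1}+\zeta).$$

To see this, let $\mathcal B_\rho$ be the event that one of the $TL$ calls violates its guarantee, and apply both parts of Theorem 3.1.

For illustration, subtracting the companions' predictions from $S$ leaves the label plus noise of variance $O(K\varepsilon)$. Suppose a learner achieves $\varphi(\varepsilon)=v(1+K\varepsilon)/N$ and $n\ge2v$. Then $\varepsilon_T\le2v/N+\zeta+2^{-T}$. The main term is twice the learner's bound with clean labels, and the reduction makes only $TL$ calls.

The recursion resembles density evolution [9], which uses a locally tree-like graph, and state evolution [10, 11], which uses Gaussian matrices and Lipschitz updates. Here each update may depend arbitrarily on its whole training set. Our proof borrows the idea of conditioning on past iterates from [10] and uses the method of types [12]. Related counts of graphs with prescribed neighborhoods appear in [13].

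## 4 Per-Bag Method

In this section, we bound the risk of the best per-bag method, namely the Bayes predictor under the exact likelihood (1). From now on, $K$, $C$ and $\bar p$ are fixed.

### 4.1 Risk Estimation

Let $h(p_1,\dots,p_K)$ be the entropy of the multiset of independent labels $y_k\sim p_k$. Define
$$G(\alpha,\nu)=\int h\;d\alpha\,d\nu^{\otimes(K-1)},\qquad F(\nu)=G(\nu,\nu),$$
$$\Lambda_\nu(\alpha)=K\,G(\alpha,\nu)-(K-1)F(\nu).$$
Here $F$ is the per-bag cross-entropy risk of calibrated predictions, and $G(\cdot,\nu)$ is the corresponding risk on a $\nu$-example. The affine functional $\Lambda_\nu$ is the tangent of $F$ at $\nu$.

**Theorem 4.1.** *For all $K$ and $C$, the functional $F$ is concave on $\mathcal P$. In particular, $F(\alpha)\le\Lambda_\nu(\alpha)$ for $\alpha,\nu\in\mathcal P$. If equality holds, then $\Lambda_\alpha=\Lambda_\nu$ on $\mathcal P$.*

The proof, in Appendix A.2, uses Alexandrov's inequality for permanents. The tangent inequality is the analogue for label counts of the condition POS, which is a hypothesis in [14, 15]. Gamarnik [16] used related spectral conditions for interpolation on sparse graphs.

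### 4.2 Lower Bound

Consider a sequence of models indexed by $n$, whose complexity may grow with $n$. We call it **regular** if there are $s_0>0$ and a continuous map $(s,\nu)\mapsto\Gamma_s(\nu)$ from $[1-s_0,1+s_0]\times\mathcal P$ to $\mathcal P$ such that, for each $s$ and $\nu$,
$$\alpha_D\to\Gamma_s(\nu)\ \text{ in probability, when $D$ consists of $\lfloor sN\rfloor$ independent $\nu$-examples.}$$
This condition concerns only supervised learning with independent noise. It excludes models whose supervised learning curves jump. We write $\Gamma=\Gamma_1$.

The map $\Gamma$ is monotone in the convex order. Indeed, if $\nu$ precedes $\nu'$, Strassen's martingale coupling simulates a $\nu$-example from a $\nu'$-example, and the Bayes predictor for the simulated data is a conditional expectation of the other one. Hence the iterates $\Gamma^t(\delta_{\bar p})$ increase. By compactness and continuity, they converge to the least fixed point $\nu_\infty$.

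**Theorem 4.2.** *For every regular sequence of models,*
$$\liminf_{n\to\infty}R(n\text{ bags})\ge\min\{R(\nu):\Gamma(\nu)=\nu\}.$$

Appendix A.3 contains the proof. It uses interpolation as in [14], adaptive choice of the path [17], perturbation by revealed labels [18], and control of second differences at an extremum as in [19]. Unlike the factor graph results [14, 15], it needs no product structure in the prior.

## 5 Integration of the Two Methods

We now combine Theorems 3.1 and 4.2.

**Theorem 5.1.** *Consider a regular sequence of models and let $\varepsilon>0$. There are $T$, $L$ and a finite $A\subset\Delta$, all independent of $n$, and learners for which the output $f$ of Algorithm 1 has the following properties.*

*(a) With probability tending to one, the law of $(y,f(x))$ on a fresh example is within Wasserstein distance $\varepsilon$ of $\mathrm{cal}(\nu_\infty)$.*

*(b) If $\Gamma$ has only one fixed point, then*
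$$\limsup_{n\to\infty}\mathbb E\,\|f(x)-p_{n\text{ bags}}(x)\|_1\le\varepsilon.$$

Appendix A.4 contains the proof. In case (b), decisions based on $f$ are asymptotically within $\varepsilon$ of the best LLP method, simultaneously for all losses with values in $[0,1]$. The optimal LLP risk is then determined by the supervised problem alone.

The learners in the proof are Bayes learners for $\nu$-examples, followed by a search that increases their reliability. We make no claim about their running time.

## 6 Example

Let $C=2$, let $x$ and $\theta$ be standard Gaussian in $\mathbb R^d$, let $y=\mathbb 1\{\theta^{\mathsf T}x>0\}$, and let $n/d\to\lambda\in(0,\infty)$. Identify $\Delta$ with $[0,1]$, and write $\phi$ and $\Phi$ for the standard normal density and distribution function.

For $q\in[0,1)$, let $Z_q\sim\mathcal N(0,q/(1-q))$ and let $\alpha_q$ be the law of $\Phi(Z_q)$. Define
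$$\mathcal I_\nu(p)=-\partial_p^2G(\delta_p,\nu),\qquad\Psi(q,\nu)=\mathbb E\big[\phi(Z_q)^2\,\mathcal I_\nu(\Phi(Z_q))\big].$$

**Theorem 6.1.** *This sequence of models is regular. The fixed points of $\Gamma$ are the laws $\alpha_q$ with*
$$q=\lambda K\,\Psi(q,\alpha_q).\tag{2}$$
*For every $K$, the root is unique if $\lambda$ is sufficiently small or sufficiently large. Whenever it is unique, the optimal classification error from $n$ bags converges to $\arccos(\sqrt q)/\pi$, and per-instance methods approach this value.*

Appendix A.5 derives this from the supervised results of Barbier et al. [20]. We do not prove uniqueness for intermediate $\lambda$.

## 7 Conclusion

We showed that shuffling and cross-fitting let arbitrary learners treat the instances of i.i.d. bags as independent noisy examples, even when the bags are reused. For regular models with a unique fixed point, this reduction asymptotically loses nothing. The exponent in Theorem 3.1 is polynomial in $K$ but grows quickly with the other parameters, so the theorem is not a practical finite-sample bound. Reducing it, and treating dependent bags and multiple fixed points, are left open.

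## A Proofs

### A.1 Proof of Theorem 3.1

Let $b=n/L$, and let $z$ collect all pairs $(x_i,y_i)$ and all seeds. Each fold has $b$ bags of $K$ seats. Because of the shuffle, the seating of the instances is uniform within each fold and independent of $z$.

For $i\in I_l$, define the *type*
$$\tau_i^t=(y_i,f_l^1(x_i),\dots,f_l^t(x_i))\in\mathcal T_t=\mathcal Y\times A^t.$$
Let $M_i^t$ be the multiset of the types of its companions, and call $(\tau_i^t,M_i^t)$ the *view* of $i$. The annotation $m_i^t$ is a function of $(y_i,M_i^t)$, so it suffices to treat events concerning $(z,M^T)$.

Under $Q_\rho$, each $M_i^t$ consists of $K-1$ draws from $\rho_l$, independent of everything else. Under both laws, $\tau^t$ is the same function of $(z,M^{t-1})$. The types in fold $l$ do not involve the $M_i$ with $i\in I_l$.

There are at most $V=|\mathcal T_T|K^{|\mathcal T_T|}$ views, so a fold has at most $\Xi=(N+1)^V$ possible empirical laws of views. We use two standard facts [12] about sequences of length $m$ over $k$ letters with empirical law $q$. There are at least $(m+1)^{-k}e^{m\,\mathrm{Ent}(q)}$ of them, and their total probability under an i.i.d. law $q'$ is at most $e^{-m\,\mathrm{KL}(q\|q')}$.

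Let $q_l^t$ be the law on $\mathcal T_t^K$ of the types in a uniformly chosen bag of fold $l$, listed in random order. It is symmetric and is determined by the views. Its one-dimensional marginal is the empirical law $\hat\rho_l^t$ of the types. Set
$$Y_t=b\sum_l\big(K\,\mathrm{Ent}(\hat\rho_l^t)-\mathrm{Ent}(q_l^t)\big).$$

**Lemma A.1.** *For any events $\mathcal B_\rho$ and any $w\ge0$,*
$$\Pr\big((z,M^t)\in\mathcal B_{\hat\rho^t},\ Y_t\le w\big)\le\Xi^{2L}e^{(K-1)w}\max_\rho Q_\rho(\mathcal B_\rho).$$

*Proof.* Fix $z$ and a possible value $M$ of $M^t$. They determine the types $\tau$. A seating produces $M$ if and only if, for every $i$, the $\tau$-values of its companions form $M_i$. Necessity is clear. Sufficiency follows by induction on the round: if the run agrees with $M$ up to one round, its next types agree with $\tau$, and hence its next multisets agree with $M$.

We count these seatings in one fold, writing $q=q_l^t$. A seating gives a sequence of $b$ words in $\mathcal T_t^K$. Since $q$ is symmetric, this sequence has probability $e^{-b\,\mathrm{Ent}(q)}$ under $q^{\otimes b}$. There are therefore at most $e^{b\,\mathrm{Ent}(q)}$ such sequences. Each prescribes the view at every seat, so it arises from at most $\prod_vN_v!$ seatings, where $N_v$ counts the instances with view $v$.

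Let $o_i$ be the number of distinct orderings of $M_i$. The empirical law of the views has entropy $\mathrm{Ent}(q)-(bK)^{-1}\sum_i\log o_i$. The fraction of admissible seatings is thus at most
$$e^{b\,\mathrm{Ent}(q)}\,\frac{\prod_vN_v!}{(bK)!}\le\Xi\,e^{-b(K-1)\mathrm{Ent}(q)}\prod_io_i.$$

Every instance is a companion exactly $K-1$ times. Hence $Q_{\hat\rho^t}$ gives the multisets of this fold probability
$$e^{-bK(K-1)\mathrm{Ent}(\hat\rho_l^t)}\prod_io_i.$$
Multiplying over the folds gives
$$\Pr(M\mid z)\le\Xi^Le^{(K-1)Y_t}\,Q_{\hat\rho^t}(M\mid z).$$
Sum over $M$, integrate over $z$, and use that $\hat\rho^t$ has at most $\Xi^L$ values. ∎

**Lemma A.2.** *Let $Y_{-1}=0$. For $0\le t\le T$ and $u,w\ge0$,*
$$\Pr\big(Y_t>KLw+2Lu,\ Y_{t-1}\le w\big)\le2L\,\Xi^{2L+1}e^{-u}.$$

*Proof.* Write a word drawn from $q_l^t$ as $(\sigma_k,a_k)_{k\le K}$, where $\sigma_k$ is the previous type and $a_k$ is the new coordinate. For $t=0$, $\sigma_k$ is empty and $a_k$ is the label. With entropies computed under $q_l^t$, the chain rule gives $Y_t-Y_{t-1}=\sum_l(E_l+V_l)$, where
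$$E_l=bK\,I(a_1;\sigma_2,\dots,\sigma_K\mid\sigma_1),\qquad V_l=b\big(KH(a_1\mid\sigma)-H(a\mid\sigma)\big).$$

First, we bound $V_l$. Condition on $z$, on $M^{t-1}$ and on the previous type at every seat. The new coordinate of each instance is then fixed. By the first paragraph of the preceding proof, instances with the same previous view are uniformly permuted among their seats.

The array of new coordinates in fold $l$ is therefore uniform on a set of size at least $\Xi^{-1}e^{bKH(a_1\mid\sigma)}$. Here we used that, by symmetry, conditioning $a_1$ on $\sigma$ is the same as conditioning on its previous view.

Fix a possible value $q$ of $q_l^t$. Every array producing $q$ has probability $e^{-bH(a\mid\sigma)}$ under the product over bags of $q(a\mid\sigma)$. So at most $e^{bH(a\mid\sigma)}$ arrays produce it, and $q$ has conditional probability at most $\Xi e^{-V_l}$. Summing over $q$ gives
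$$\Pr(V_l>u)\le\Xi^2e^{-u}.$$

Next, we bound $E_l$, which vanishes for $t=0$. It is at most $E_l'$, defined as $bK$ times the empirical mutual information of $(\tau_i^t,M_i^{t-1})_{i\in I_l}$. This is a function of $(z,M^{t-1})$.

Under $Q_\rho$, condition on $z$ and on the multisets outside fold $l$. By cross-fitting, the types in fold $l$ are now fixed, while its multisets are i.i.d. The empirical conditional divergence from their common law is at least the empirical mutual information. Applying the second standard fact within each type gives $Q_\rho(E_l'>v)\le\Xi e^{-v}$ for every $v$. Lemma A.1 for round $t-1$ then yields
$$\Pr\big(E_l>(K-1)w+u,\ Y_{t-1}\le w\big)\le\Xi^{2L+1}e^{-u}.$$
A union bound over $l$ completes the proof. ∎

Take $u=\log\big(2L(T+1)\Xi^{2L+1}/\delta\big)$. Iterating Lemma A.2 gives $Y_T\le2Lu(KL)^{T+1}$ with probability at least $1-\delta$. Since $V$ is polynomial in $K$, Lemma A.1 proves the first claim.

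Under $Q_\rho$, the predictors $f_l^1,\dots,f_l^T$ are independent of the examples in fold $l$. By Hoeffding's inequality, the empirical law of their types is more than $\zeta$ from $\rho_l^*$ with probability at most $2^{|\mathcal T_T|}e^{-bK\zeta^2/2}$. Applying the first claim with $\delta/2$ and enlarging $c_0$ proves the second. ∎

### A.2 Proof of Theorem 4.1

Fix a multiset $S$ and $p_3,\dots,p_K\in\Delta$. Let $\beta(p,q)$ be the probability of $S$ when the labels have laws $p,q,p_3,\dots,p_K$. Up to a positive constant, it is the permanent of the matrix whose rows are these laws evaluated at the elements of $S$. It extends to a symmetric bilinear form on $\mathbb R^C$.

Alexandrov's inequality for permanents [21] states, in this notation, that
$$\beta(p,q)^2\ge\beta(p,p)\,\beta(q,q)\qquad\text{for }p\ge0\text{ and }q\in\mathbb R^C.$$
Suppose that $\beta\ne0$, and let $\mathbf 1$ be the all-ones vector. Put
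$$\ell(p)=\frac{\beta(\mathbf 1,p)}{\sqrt{\beta(\mathbf 1,\mathbf 1)}},\qquad g(p,q)=\ell(p)\ell(q)-\beta(p,q).$$
The inequality says that $g$ is positive semidefinite. On $\Delta$ we also have $g(p,p)\le\ell(p)^2$. Thus $k(p,q)=g(p,q)/(\ell(p)\ell(q))$ is a positive semidefinite kernel with values in $[-1,1]$. Points with $\ell(p)=0$ have $\beta(p,\cdot)=g(p,\cdot)=0$, and we set their terms below to zero.

Expanding $(1-k)\log(1-k)$ gives the uniformly convergent series
$$\beta\log\beta=\beta\log\ell(p)+\beta\log\ell(q)-g+\sum_{j\ge2}\frac{\ell(p)\ell(q)\,k^j}{j(j-1)}.$$
Let $\sigma=\alpha-\nu$, which has zero mass and zero mean. The first three terms are bounded and linear in $p$ or in $q$, so they integrate to zero against $\sigma\otimes\sigma$. The remaining terms are positive semidefinite by the Schur product theorem. Hence $\iint\beta\log\beta\,d\sigma\,d\sigma\ge0$.

Summing over $S$, and writing $\nu_t=\nu+t\sigma$, we obtain
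$$\frac{d^2}{dt^2}F(\nu_t)=K(K-1)\int h\;d\sigma\,d\sigma\,d\nu_t^{\otimes(K-2)}\le0.$$
This proves concavity and the tangent inequality.

Suppose that $F(\alpha)=\Lambda_\nu(\alpha)$. For $\alpha'\in\mathcal P$ and $\alpha_t=\alpha+t(\alpha'-\alpha)$,
$$\Lambda_\nu(\alpha_t)\ge F(\alpha_t)=\Lambda_\alpha(\alpha_t)+O(t^2).$$
Both tangents are affine in $t$ and agree at $t=0$, so $\Lambda_\nu(\alpha')\ge\Lambda_\alpha(\alpha')$. Concavity also forces $F$ to be affine between $\nu$ and $\alpha$. Hence $F(\nu)=\Lambda_\alpha(\nu)$, and the reverse inequality follows in the same way. ∎

### A.3 Proof of Theorem 4.2

Throughout, $\omega$ denotes a concave nondecreasing function with $\omega(0+)=0$, which may change from line to line. In Lemmas A.3–A.5 it depends only on $K$ and $C$, and the $o(\cdot)$ terms are uniform over models.

A *design* is a list of bags, $\nu$-examples (possibly with different $\nu$) and fully labeled examples, which we call *labels*. These observations are independent given $\theta$. Each has an input independent of $\theta$ and a finitely valued output. For a $\nu$-example, the input is $(x,p_2,\dots,p_K)$ and the output is $S$. Define
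$$\mathcal L(D)=-\log\Pr(\text{outputs}\mid\text{inputs}),\qquad H(D)=\mathbb E\,\mathcal L(D),$$
$$J(D)=H(D)-\frac{K-1}{K}\sum_{\nu\text{-examples in }D}F(\nu).$$
The chain rule gives
$$J(D+\text{label})-J(D)=R(D),\qquad J(D+\nu\text{-example})-J(D)=\frac{\Lambda_\nu(\mathbb E\alpha_D)}{K}.\tag{3}$$

Write $D\preceq D'$ if $D$ can be simulated from $D'$ without knowing $\theta$. A bag can be simulated from $K$ labels, and a $\nu$-example from one. If $D\preceq D'$, then $p_D=\mathbb E[p_{D'}\mid D]$ under this coupling. Pinsker's inequality gives
$$\mathbb E\,W(\alpha_D,\alpha_{D'})\le\mathbb E\|p_D(x)-p_{D'}(x)\|_1\le\sqrt{2\,(R(D)-R(D'))}.\tag{4}$$

**Lemma A.3.**

*(a) If $\gamma=R(D)-R(D+Km\text{ labels})$, then*
$$\big|H(D+m\text{ bags})-H(D)-m\,\mathbb EF(\alpha_D)\big|\le m\,\omega(\gamma).$$

*(b) Let $D_k$ consist of $k$ $\nu$-examples. Let $Z$ be independent of the examples given $\theta$, with $I(\theta;Z)\le\gamma m$. Then*
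$$R(D_k,Z)\ge R(D_{k+m})-\omega(\gamma).$$

*Proof.* (a) Given $D$ and $Km$ new inputs, compare the joint law of their labels with the product of its marginals $p_D(x_i)$. By the chain rule, the expected divergence is at most $Km\gamma$. For a single bag it is at most $K\gamma$.

By data processing, the joint entropy of the $m$ multisets is within $Km\gamma$ of the sum of their entropies, in expectation. By Pinsker's inequality and continuity of entropy, each expected summand is within $\omega(\gamma)$ of $\mathbb EF(\alpha_D)$.

(b) By the chain rule, some $j\in[k,k+m)$ satisfies $I(Z;\text{example }j+1\mid D_j)\le\gamma$. The conditional mean of that example's count vector is the Bayes prediction plus $p_2+\dots+p_K$. Pinsker's inequality therefore gives
$$\mathbb E\|p_{D_j}(x)-p_{D_j,Z}(x)\|_1\le K\sqrt{2\gamma}.$$
Hence $R(D_k,Z)\ge R(D_j,Z)\ge R(D_j)-\omega(\gamma)\ge R(D_{k+m})-\omega(\gamma)$. ∎

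**Lemma A.4.** *Uniformly in $\nu\in\mathcal P$, we have $H(n\text{ bags})\le J(N\ \nu\text{-examples})+o(n)$.*

*Proof.* For $0\le j<n$, let $E_j$ consist of $n-j-1$ bags, $jK$ $\nu$-examples and $r$ labels. Put $\gamma_{j,r}=R(E_j)-R(E_j+K\text{ labels})$. By (3), (4), Lemma A.3(a) and Theorem 4.1,
$$J(E_j+K\ \nu\text{-examples})-J(E_j+\text{bag})\ge\mathbb E\big[\Lambda_\nu(\alpha_{E_j})-F(\alpha_{E_j})\big]-\omega(\gamma_{j,r})\ge-\omega(\gamma_{j,r}).$$
Sum over $j$, and average over $0\le r<\sqrt n$. The left side telescopes in $j$. The error is $o(n)$, because $\sum_r\gamma_{j,r}\le K\log C$. Removing the $r$ labels changes $J$ by at most $\sqrt n\log C$. ∎

For a finitely valued function $U$ of $\theta$, a subscript $u$ indicates the prior conditioned on $U=u$.

**Lemma A.5.** *Fix a finite $\delta$-net $\mathcal N$ of $\mathcal P$, and let $g\le N$. There are a function $U(\theta)$ with $e^{o(n)}$ values and laws $\nu_u\in\mathcal N$ such that, with $D_u^*=N\ \nu_u\text{-examples}+g\text{ labels}$, the following hold.*

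*(a) $\mathbb E\,J_U(D_U^*)\le H(n\text{ bags}+g\text{ labels})+n\omega(\delta)+o(n)$.*

*(b) $J_u(D_u^*)\le J_u(D+g\text{ labels})+n\omega(\delta)+o(n)$ for every $u$ and every design $D$ of $N$ examples with arbitrary laws $\nu_1,\dots,\nu_N\in\mathcal P$.*

*Proof.* **Step 1: a penalty that forces stability.** Let $a=n^{7/8}$ and $r_0=\lceil2a\log C\rceil$, and define
$$\tilde J(D)=\min_{r\ge0}\big[J(D+r\text{ labels})+(r-r_0)^2/a\big].$$
Each label increases $J$ by an amount in $[0,\log C]$. Hence $\tilde J=J+o(n)$, and every minimizer satisfies $a\log C\le r\le r_0$.

Let $1\le w\le(a\log C)/2$. Comparing the minimizer $r$ with $r\pm2w$ shows that the corresponding second difference of $J$ is at least $-8w^2/a$. By (3), the increments of $J$ are values of $R$, which are nonincreasing in $r$. Therefore
$$R(D+(r-w)\text{ labels})-R(D+(r+w)\text{ labels})\le8w/a.\tag{5}$$

**Step 2: replacing a block of bags.** Let $m=\lceil n^{3/4}\rceil$, and let $D=E+m'\text{ bags}$ have $O(n)$ observations, with $m'\le m$. We construct $U\colon\theta\mapsto U(\theta)\in\mathcal N$ such that
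$$\mathbb E\,\tilde J_U(E+Km'\ U\text{-examples})\le\tilde J(D)+m'\omega(\delta)+o(m).\tag{6}$$

Let $r$ be a minimizer for $D$, and put $E'=E+r\text{ labels}$ and $w=Km$. Then
$$D+(r-w)\text{ labels}\preceq E'\preceq E'+Km'\text{ labels}\preceq D+(r+w)\text{ labels}.$$
By (5) and Lemma A.3(a),
$$H(E'+m'\text{ bags})\ge H(E')+m'\,\mathbb EF(\alpha_{E'})-o(m).\tag{7}$$

For each $\nu\in\mathcal N$, extend the same data $E'$ by $Km'$ $\nu$-examples to obtain $E'_\nu$. Put
$$X_\nu=\mathcal L(E'_\nu)-m'(K-1)F(\nu).$$
Subadditivity of entropy gives $\mathbb E[X_\nu\mid E']\le\mathcal L(E')+m'\Lambda_\nu(\alpha_{E'})$. Choosing the net point nearest to $\alpha_{E'}$, we obtain
$$\mathbb E\min_\nu X_\nu\le H(E')+m'\,\mathbb EF(\alpha_{E'})+m'\omega(\delta).\tag{8}$$

Deleting one observation changes $\mathcal L$ by the negative log-probability of its output given all the other data and its input. This change has bounded second moment, since $t\log^2t\le1$ on $[0,1]$ and the output set is finite. The Efron–Stein inequality gives $\mathbb E\,\mathrm{Var}(X_\nu\mid\theta)=O(n)$.

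Let $U(\theta)$ minimize $\mathbb E[X_\nu\mid\theta]$. Then
$$\mathbb E X_U\le\mathbb E\min_\nu X_\nu+O(|\mathcal N|\sqrt n).$$
Cross-entropy is at least entropy, so $H_u(E'_u)\le\mathbb E[\mathcal L(E'_u)\mid U=u]$. Combining these inequalities with (7) and (8), and using the same $r$ in $\tilde J_u$, proves (6).

Start from $n$ bags and $g$ labels, and apply (6) to one block after another, each time within the current conditional priors. After $\lceil n/m\rceil$ steps, we have a function $U$ with $e^{o(n)}$ values and designs $D_u$ of $N$ examples such that
$$\mathbb E\,J_U(D_U+g\text{ labels})\le H(n\text{ bags}+g\text{ labels})+n\omega(\delta)+o(n).$$
Thus (a) will follow from (b).

**Step 3: one law suffices.** Fix $u$ and work under its prior. Minimize $\tilde J_u(D+g\text{ labels})$ over $\nu_1,\dots,\nu_N$. The minimum exists by (3) and compactness. Let $D'$ be the minimizing design, including all its labels. Let $\beta=\mathbb E\alpha_{D'}$, and let $\beta_i$ be the mean predictive law when example $i$ is deleted.

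Deleting that example loses no more information than deleting a label, since the label could simulate it. Hence (4), together with (5) for $w=1$, gives $W(\beta_i,\beta)=o(1)$ uniformly in $i$.

By (3), $\nu_i$ minimizes $\nu\mapsto\Lambda_\nu(\beta_i)$. By Theorem 4.1, the minimum is $F(\beta_i)$, and so $\Lambda_{\nu_i}=\Lambda_{\beta_i}$ on $\mathcal P$.

Let $\nu_u$ be a net point nearest to $\beta$. Then $|\Lambda_{\nu_i}-\Lambda_{\nu_u}|\le\omega(\delta)+o(1)$ on $\mathcal P$. Replacing the $\nu_i$ by $\nu_u$ one at a time and using (3) proves (b). ∎

We now use regularity, and allow $\omega$ to depend on the map $(s,\nu)\mapsto\Gamma_s(\nu)$. Let $R_*$ be the minimum in Theorem 4.2, and put
$$B(\nu)=\Lambda_\nu(\Gamma(\nu))-F(\Gamma(\nu))\ge0.$$

**Lemma A.6.** *For all $\nu\in\mathcal P$, we have $R(\Gamma(\nu))\ge R_*-\omega(B(\nu))$.*

*Proof.* By continuity and compactness, it suffices to show that $\nu'=\Gamma(\nu)$ is a fixed point when $B(\nu)=0$. In that case $\Lambda_\nu=\Lambda_{\nu'}$ by Theorem 4.1. By (3), replacing $\nu$-examples by $\nu'$-examples leaves $J$ unchanged.

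This remains true if the design includes one more example whose output is a bit with mean $\frac12+v_y$, where $v\in[0,\frac12]^C$. Subtracting the two identities shows that the expected binary entropy of $\frac12+v^{\mathsf T}p_D(x)$ is the same for $N$ examples of either kind.

Every even Taylor coefficient of the binary entropy at $\frac12$ is nonzero. Expanding in $v$ shows that the two mean predictive laws have the same moments of even total degree. Since the coordinates sum to one, they have all the same moments. Letting $n\to\infty$ gives $\Gamma(\nu')=\Gamma(\nu)=\nu'$. ∎

Fix a small $\gamma>0$, let $g=N-\lfloor(1-\gamma)N\rfloor$, and apply Lemma A.5.

First, we show that conditioning on $U$ is harmless. Fix $\nu$ and an interior $s$. Since $I(\theta;U)=o(n)$, Lemma A.3(b) and continuity in $s$ show that revealing $U$ changes $R(\lfloor sN\rfloor\ \nu\text{-examples})$ by $o(1)$. By (4), the predictive law under the conditional prior still converges in probability to $\Gamma_s(\nu)$. As $\mathcal N$ is finite, the same holds with $\nu_U$ in place of $\nu$.

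Next, let $D_u$ be any designs containing between $N-g$ and $N$ $\nu_u$-examples and at most $2g$ further single-instance observations. Then
$$(N-g)\ \nu_u\text{-examples}\preceq D_u\preceq N\ \nu_u\text{-examples}+2g\text{ labels}.$$
By Lemma A.3(b), the risk of the right side is at least that of $\lfloor(1+\sqrt\gamma)N\rfloor$ $\nu_u$-examples, minus $\omega(\gamma)$. The preceding paragraph, uniform continuity of $\Gamma_s(\nu)$ and (4) give
$$\mathbb E\,W(\alpha_{D_U},\Gamma(\nu_U))\le\omega(\gamma)+o(1).\tag{9}$$
Here the predictive law is computed under the conditional prior. The bound is uniform over such designs, and $\omega$ does not depend on $\delta$.

In $D_u^*$, replace $g$ of the $\nu_u$-examples by $\Gamma(\nu_u)$-examples, one at a time. By (3) and (9), the average change in $J_U$ is at most $g\big(-\mathbb EB(\nu_U)/K+\omega(\gamma)+o(1)\big)$. Lemma A.5(b) therefore implies
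$$\mathbb E\,B(\nu_U)\le\omega(\gamma)+\omega(\delta)/\gamma+o(1).\tag{10}$$

Finally, Lemma A.4 under each conditional prior gives
$$H(n\text{ bags})\le\mathbb E\,H_U(n\text{ bags})+o(n)\le\mathbb E\,J_U(N\ \nu_U\text{-examples})+o(n).$$
Together with Lemma A.5(a), (3) and monotonicity of $R$, this yields
$$g\,R(n\text{ bags})\ge H(n\text{ bags}+g\text{ labels})-H(n\text{ bags})\ge g\,\mathbb E R_U(D_U^*)-n\omega(\delta)-o(n).$$
Divide by $g$ and apply (9), Lemma A.6 and (10). Letting $n\to\infty$, then $\delta\to0$, and then $\gamma\to0$ gives $\liminf R(n\text{ bags})\ge R_*$. ∎

### A.4 Proof of Theorem 5.1

Choose $s\in(1-s_0,1)$ and $L$ with $1-1/L>s$. Let $\nu_0=\delta_{\bar p}$. Given $\nu_{t-1}$, partition $\Delta$ into finitely many small convex cells whose relative boundaries are null for $\Gamma_s(\nu_{t-1})$. Let $r_t$ map each cell to its conditional mean, or to any of its points if the cell is null. Let $\nu_t\in\mathcal P$ be the image of $\Gamma_s(\nu_{t-1})$ under $r_t$.

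Taking $T$ large, and then $s$ close to one and the cells small, makes $\nu_T$ arbitrarily close to $\nu_\infty$. Let $A$ contain $\bar p$ and the ranges of all $r_t$.

Write $\mathrm{conf}_\theta(f)$ for the law of $(y,f(x))$ given $\theta$. The learner in round $t$ keeps only $S$ and the companions' latest predictions, which we take to be $\bar p$ when $t=1$. It uses its first $\lfloor sN\rfloor$ examples for training and the remaining $\Omega(N)$ for validation.

The *base learner* treats the training data $D$ as $\nu_{t-1}$-examples and returns $r_t\circ p_D$. Its output is arbitrary if the annotations are impossible.

**Lemma A.7.** *On genuine $\nu_{t-1}$-examples, $\mathrm{conf}_\theta(r_t\circ p_D)\to\mathrm{cal}(\nu_t)$ in probability.*

*Proof.* The posterior mean of entry $(y,a)$ is $\int\mathbb 1\{r_t(p)=a\}\,p_y\,d\alpha_D$. By regularity, it converges to $\nu_t(a)a_y$.

The posterior variance of the entry is an average of conditional covariances between label indicators at two fresh inputs. By Pinsker's inequality, its expectation is at most $\sqrt{2(R(D)-R(D+\text{label}))}$. This tends to zero by Lemma A.3(b) and regularity. ∎

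Fix $\xi>0$. Say that the base learner *succeeds* if $\mathrm{conf}_\theta$ of its output is within $\xi/4$ of $\mathrm{cal}(\nu_t)$ in $\ell_1$. Call the labeled training instances *good for $\theta$* if, conditionally on them, it succeeds with probability at least $1/2$ when the companions have law $\mathrm{cal}(\nu_{t-1})$.

By Lemma A.7, the instances are good with probability $1-o(1)$. This also holds in Algorithm 1, where the labeled instances have the same i.i.d. law.

**Lemma A.8.** *There are $\kappa>0$ and a learner with the following property. Suppose that its examples are independent, with companion laws within $\kappa$ of $\mathrm{cal}(\nu_{t-1})$ in $\ell_1$. The event that the instances are good and its output $f$ has $\|\mathrm{conf}_\theta(f)-\mathrm{cal}(\nu_t)\|_1>\xi$ has probability $e^{-\Omega(N)}$, uniformly in $\theta$ and in the companion laws.*

*Proof.* We use the blowing-up argument [12]. Condition on good instances, and consider the Hamming distance from the training annotations to the set on which the base learner succeeds.

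Under the exact companion law, this distance is zero with probability at least $1/2$. McDiarmid's inequality shows that its mean is $O(\sqrt N)$. By coupling, changing the companion laws adds at most $K\kappa N$ to the mean. A second application of the inequality shows that the distance is at most $2K\kappa N$, except with probability $e^{-\Omega(N)}$.

Run the base learner on every annotation vector within that distance. The annotations take finitely many values, so this gives at most $e^{\omega(\kappa)N}$ candidates. Outside the exceptional event, one of them succeeds.

For each candidate $f$, estimate entry $(y,a)$ of $\mathrm{conf}_\theta(f)$ by the validation average of
$$\mathbb 1\{f(x)=a\}\,\big(S_y-(K-1)\bar p_y\big).$$
The total bias is at most $K\kappa$. For small $\kappa$, Hoeffding's inequality and a union bound make all the estimates accurate to $\xi/4$, except with probability $e^{-\Omega(N)}$. Return the candidate whose estimate is closest to $\mathrm{cal}(\nu_t)$. Its true distance is at most $3\xi/4$. ∎

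Choose $\xi_T$ small. Going backwards, obtain $\kappa_t$ from $\xi_t$ by Lemma A.8, and set $\xi_{t-1}=\kappa_t/2$.

For fixed $\theta$, let $\mathcal B_\rho$ be the event that the failure described in Lemma A.8 occurs in some call for which $\rho$ meets the hypothesis. Then $\max_\rho Q_\rho(\mathcal B_\rho)=e^{-\Omega(N)}$. Apply both parts of Theorem 3.1 with $\delta=1/N$. Induction on $t$ shows that, with probability $1-o(1)$,
$$\|\mathrm{conf}_\theta(f_l^t)-\mathrm{cal}(\nu_t)\|_1\le\xi_t\qquad\text{for all }t\text{ and }l.$$
This proves (a).

For (b), let $\tilde f(x)$ be the conditional law of $y$ given the value $f(x)$, averaging over all randomness. The joint law of $(y,f(x))$ is within $\xi_T+o(1)$ of $\mathrm{cal}(\nu_T)$. Since $A$ was fixed before $\xi_T$, both $\mathbb E\|\tilde f(x)-f(x)\|_1$ and $|H(y\mid f(x))-R(\nu_T)|$ can be made arbitrarily small.

The predictor $f$ is computed from the bags and independent randomness. Therefore
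$$\mathbb E\,\mathrm{KL}\big(p_{n\text{ bags}}(x)\,\|\,\tilde f(x)\big)=H(y\mid f(x))-R(n\text{ bags}).$$
If the fixed point is unique, Theorem 4.2 gives $R(n\text{ bags})\ge R(\nu_\infty)-o(1)$. The right side is then arbitrarily small, and Pinsker's inequality proves (b). ∎

### A.5 Proof of Theorem 6.1

We use the following specialization of [20, Sections 2.1–2.3]. Consider $m$ $\nu$-examples with $\nu$ finitely supported and $m/d\to\beta$, and encode each annotation as an integer. Suppose that
$$\tfrac q2+\tfrac12\log(1-q)-\beta\,G(\alpha_q,\nu)\tag{11}$$
has a unique maximizer $q_*$. Then the absolute cosine between $\theta$ and a posterior sample converges in probability to $q_*$. Moreover, the optimal squared error for predicting a fresh annotation converges to its value under the predictive law $\alpha_{q_*}$.

**The maximizer.** Let $u_S$ and $v_S$ be the probabilities of the count $S$ given the companion predictions and $y=1$ or $y=0$, respectively. Then
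$$\mathcal I_\nu(p)=\mathbb E\sum_S\frac{(u_S-v_S)^2}{pu_S+(1-p)v_S}\in\Big(0,\frac1{p(1-p)}\Big].\tag{12}$$
For a Brownian motion $B_q$, the process $\Phi(B_q/\sqrt{1-q})$ is a martingale with marginals $\alpha_q$. By Itô's formula, (11) has derivative
$$\frac{\beta\Psi(q,\nu)-q}{2(1-q)}.$$

Put $\chi=2\Phi(z)-1$. By (12), the even part of $\phi(z)^2\mathcal I_\nu(\Phi(z))$ is a nonnegative mixture, over $r\in[-1,1]$, of
$$\frac{\phi(z)^2}{1-\chi^2}\cdot\frac{1-\chi^2}{1-r^2\chi^2}.$$
Both factors are nonincreasing in $|z|$. For the first, this holds because the hazard rate $\phi/(1-\Phi)$ has derivative in $(0,1)$ [22].

Hence $\Psi(q,\nu)$ is nonincreasing in $q$. It is also positive, at most $2/\pi$, jointly continuous, and tends to zero as $q\to1$. So the equation $q=s\lambda K\Psi(q,\nu)$ has a unique root $q(s,\nu)$, which is continuous in $(s,\nu)$. This root is the unique maximizer of (11) for $\beta=s\lambda K$.

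**Regularity.** Encode the annotation as $S+(K+1)j$, where $j$ indexes the companion predictions. Its conditional mean is $p_D(x)$ plus a constant. The quoted result thus gives $\mathrm{Var}(p_D(x))\to\arcsin(q_*)/(2\pi)$.

This variance equals $\mathbb E\arcsin(c_{12})/(2\pi)$, where $c_{12}$ is the cosine between two posterior samples. That cosine has the same law as the cosine between $\theta$ and one sample. Since $|c_{12}|\to q_*$, we conclude that $c_{12}\to q_*$ in probability.

The $k$th moment of $\alpha_D$ is the posterior average of the Gaussian orthant probability determined by $k$ samples. It converges to the orthant probability with all correlations $q_*$, which is the $k$th moment of $\alpha_{q_*}$. Thus $\Gamma_s(\nu)=\alpha_{q(s,\nu)}$ for finitely supported $\nu$.

A general $\nu$ lies, in the convex order, between finitely supported laws arbitrarily close to it. By (4) and continuity, the same limit holds for $\nu$. This proves regularity and (2).

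**Small $\lambda$.** Every root of (2) is at most $2\lambda K/\pi$. The quantity $\Psi(q,\alpha_q)$ is the expectation of a bounded smooth function of $K$ independent centered Gaussians of variance $q/(1-q)$. It is therefore Lipschitz in $q$ near zero. For small $\lambda$, the right side of (2) is a contraction there, and the root is unique.

**Large $\lambda$.** Since $\Psi(q,\alpha_q)$ is positive and continuous, all roots tend to one as $\lambda\to\infty$. Write $q=1/(1+\kappa^2)$. Then $\Psi(q,\alpha_q)=\kappa M(\kappa)$, where
$$M(\kappa)=\int\phi(z)^2\,\mathcal I_{\alpha_q}(\Phi(z))\,\phi(\kappa z)\,dz.$$

We show that $M$ is Lipschitz. Let $w=\min(p,1-p)$. Changing one companion probability by $\epsilon$ changes the sum in (12) by at most
$$\min(12\epsilon/w^2,\ 2/w)\le5\sqrt\epsilon\,w^{-3/2}.$$
Regard that sum as a function $g(z')$ of one companion with probability $\Phi(z')$. Its average under $\alpha_q$ is
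$$\frac{g(\infty)+g(-\infty)}2+\int\big(g(z')-g(\mathrm{sign}(z')\infty)\big)\,\kappa\phi(\kappa z')\,dz'.$$
We have $|\partial_\kappa(\kappa\phi(\kappa z'))|\le1$, and $\Phi(-|z'|)^{1/2}$ is integrable. Changing the companions' laws one at a time shows that $\mathcal I_{\alpha_q}(p)$ is Lipschitz in $\kappa$ with constant $O(Kw^{-3/2})$.

The function $(1+|z|)\,\phi(z)^2\,\Phi(-|z|)^{-3/2}$ is integrable, so $M$ is Lipschitz. Also $M(0)>0$. Consequently, $\kappa(1+\kappa^2)M(\kappa)$ is strictly increasing near zero. Equation (2) sets it equal to $1/(\lambda K)$, so the root is unique for large $\lambda$.

Finally, $\int\min(p,1-p)\,d\alpha_q=\arccos(\sqrt q)/\pi$. The last assertion follows from Theorem 5.1. ∎
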